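# Exact Coverage for Over-Parameterized Neural Networks: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for a neural network must account for randomness in both the data and the training. For networks in the neural tangent kernel regime, Huang, Lam and Zhang showed that their procedural-noise-correcting (PNC) predictor is free of initialization noise, is asymptotically normal, and yields asymptotically exact intervals through batching or the cheap bootstrap. Their proof imports the functional delta method for kernel estimators and its bootstrap counterpart. We give a short, self-contained proof of all these conclusions. One algebraic identity writes the prediction error as a scalar sample mean plus a product of two small residuals, and one variance computation bounds these residuals for the full sample, the batches and the resamples. No empirical process, convergence of random operators or infinite-dimensional limit theorem is needed. The proof requires only a bounded continuous kernel and a second moment.

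## 1 Introduction

Uncertainty quantification for deep learning is constrained by the cost of retraining, so intervals that need only a few trained networks are valuable. Huang, Lam and Zhang [7] construct such intervals for over-parameterized networks. Their *PNC predictor* cancels the effect of random initialization by subtracting an auxiliary network. They then assess the remaining data variability by batching [11] or the cheap bootstrap [8]. The algorithms are simple, but their guarantee rests on substantial machinery.

Our goal is to prove this guarantee by elementary means. We cover every theorem in the main text of [7]: the PNC identity (Theorem 3.3 there), asymptotic normality with the stated variance (Theorem 3.5), and exact coverage of both resampling intervals (Theorems 3.6 and 3.7). The main tool is a *two-residual identity*, which holds for an arbitrary data distribution. Applied to a contaminated distribution, it gives the influence function. Applied to a sample, a batch or a resample, it reduces the predictor to an average of real random variables.

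We compare our argument with three lines of work. The first is the route of [7]. It takes normality from Hable [5], who proves that a class of loss gradients is Donsker and that the estimator is Hadamard differentiable. It takes bootstrap validity from Christmann and Hable [4], who add the bootstrap empirical process and the bootstrap delta method. The second, and closest, is that of Vayness and Sangnier [16], who already dispense with empirical processes and kernel smoothness. Under fourth-moment conditions, they prove weak convergence in the Hilbert space through asymptotic finite-dimensionality. Their theorem on multinomial subsampling describes one resampled estimator around the population target, whereas the cheap bootstrap needs the joint law of the original and resampled estimators. Third, Singh and Vijaykumar [14] expand the resolvent, control the empirical covariance operator in Hilbert–Schmidt norm, and construct Gaussian couplings for a multiplier bootstrap. These works address broader questions, such as general losses or uniform bands. For the guarantee in [7], we replace all of the infinite-dimensional probability by the formula for the variance of a weighted mean.

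The individual ideas we use have earlier sources. The equation for the first residual is standard in learning theory [15]. Weighting a residual by an adjoint solution, so that only a product of two errors remains, is the adjoint error correction of numerical analysis [10]. The same structure underlies debiasing by Riesz representers [13], and our adjoint solution appears in Hable's variance formula [6]. The bootstrap limit theorem for a mean is classical [1, 12], and the passage from conditional to joint convergence appears in [3, 8]. The gradient flow calculation follows [7, 9]. Our contribution is to combine these ideas into one short argument, in which each of them is proved directly.

## 2 Statistical Framework of the PNC Predictor

Let $z_i=(x_i,y_i)$, $i\ge1$, be i.i.d. copies of $(X,Y)\sim\pi$, with $X\in\mathcal X\subset\mathbb R^d$ and $Y\in\mathbb R$. Let $\pi_n$ be the empirical distribution of $\mathcal D=(z_1,\dots,z_n)$, and write $PF=\int F\,dP$. We denote the untrained network with random parameter $\theta^b$ by $s_{\theta^b}$, and its mean by $\bar s(x)=\mathbb E_{\theta^b}[s_{\theta^b}(x)]$. Put $\tilde Y=Y-\bar s(X)$ and $\tilde y=y-\bar s(x)$. A test point $x_0\in\mathcal X$ is fixed throughout.

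**Assumption 2.1** (Linearized training). The network is $f_\theta(x)=s_{\theta^b}(x)+\langle J(x),\theta-\theta^b\rangle$, where $\langle J(x),J(x')\rangle=K(x,x')$ is a deterministic kernel, the neural tangent kernel. Training on labels $\ell_1,\dots,\ell_n$ means running gradient flow from $\theta^b$, for time $t\to\infty$, on
$$\frac1n\sum_{i=1}^n(f_\theta(x_i)-\ell_i)^2+\lambda_n\|\theta-\theta^b\|^2,\qquad\lambda_n>0.$$

**Assumption 2.2** (Regularity). The kernel $K$ is continuous with $K(x,x)\le\kappa^2$ on $\mathcal X$. Moreover, $\mathbb E\tilde Y^2<\infty$, and $\lambda_n=\lambda_0+o(n^{-1/2})$ for some $\lambda_0>0$.

Assumption 2.1 is the training model of [7, Assumption C.2]. Assumption 2.2 is implied by [7, Assumptions B.3 and B.4]. Those impose the same condition on $\lambda_n$, and require a compact $\mathcal X$, a kernel with more than $d/2$ continuous derivatives, and $\mathbb E\tilde Y^4<\infty$.

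**Ridge regression.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and let $K_x=K(x,\cdot)$. Then $f(x)=\langle f,K_x\rangle$ and $\|K_x\|\le\kappa$. Continuity of $K$ makes $\mathcal H$ separable and $x\mapsto K_x$ continuous, so the $\mathcal H$-valued integrals below exist as Bochner integrals.

For $\lambda>0$ and a probability distribution $P$ with $P\tilde Y^2<\infty$, define
$$A_{P,\lambda}f=P[f(X)K_X]+\lambda f,\qquad f\in\mathcal H.$$
Since $\langle A_{P,\lambda}f,f'\rangle=P[f(X)f'(X)]+\lambda\langle f,f'\rangle$, this operator is bounded, self-adjoint and at least $\lambda I$. Hence it is invertible, with
$$\|A_{P,\lambda}^{-1}\|\le1/\lambda.\tag{1}$$
The risk $P[(\tilde Y-f(X))^2]+\lambda\|f\|^2$ equals $\langle f,A_{P,\lambda}f\rangle-2\langle f,P[\tilde YK_X]\rangle+P\tilde Y^2$. Completing the square shows that its unique minimizer is
$$g_{P,\lambda}=A_{P,\lambda}^{-1}P[\tilde YK_X].\tag{2}$$

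**Target and variance.** As in [7], the target is $h^*(x_0)$, where $h^*=\bar s+g$ and $g=g_{\pi,\lambda_0}$. The influence function and the associated variance are
$$IF(z)=\lim_{\varepsilon\downarrow0}\frac{g_{(1-\varepsilon)\pi+\varepsilon\delta_z,\lambda_0}(x_0)-g(x_0)}{\varepsilon},\qquad\sigma^2=\int IF^2\,d\pi.$$

## 3 Quantifying Uncertainty with Two Residuals

This section states the results. Their complete proofs are in Appendix B.

### 3.1 PNC Predictor and Ridge Regression

The PNC algorithm trains two networks from the same $\theta^b$. The base network $\hat h_{n,\theta^b}$ uses the labels $y_i$, and the auxiliary network $\hat\phi'_{n,\theta^b}$ uses the labels $\bar s(x_i)$. The output is $\hat h_{n,\theta^b}-\hat\phi'_{n,\theta^b}+\bar s$.

**Theorem 3.1** (PNC identity). *Under Assumption 2.1, the PNC output equals the infinite ensemble $\hat h_n^*=\mathbb E_{\theta^b}[\hat h_{n,\theta^b}]$, and*
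$$\hat h_n^*=\bar s+g_{\pi_n,\lambda_n}=\bar s+\sum_{i=1}^nc_iK_{x_i},\qquad c=(\mathbf K+n\lambda_nI)^{-1}(\tilde y_1,\dots,\tilde y_n)^\top,$$
*where $\mathbf K=(K(x_i,x_j))_{i,j\le n}$.*

### 3.2 Challenge from the Random Inverse

The obstacle to a limit theorem is that the inverse in (2) depends on the data. We avoid approximating it by solving one more population equation. Let $u=A_{\pi,\lambda_0}^{-1}K_{x_0}$. The equations defining $g$ and $u$ leave the following residuals at a single observation $z=(x,y)$:
$$\rho(z)=(\tilde y-g(x))K_x-\lambda_0g,\qquad\eta(z)=K_{x_0}-u(x)K_x-\lambda_0u.$$
Those equations say precisely that $\pi\rho=\pi\eta=0$. Under Assumption 2.2, $\eta$ is bounded and $\|\rho(z)\|\le\kappa|\tilde y|+(\kappa^2+\lambda_0)\|g\|$, so both residuals are square-integrable. The real function
$$\varphi(z)=\langle u,\rho(z)\rangle=(y-h^*(x))\,u(x)-\lambda_0\langle u,g\rangle$$
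is therefore also centered and square-integrable.

**Lemma 3.2** (Two-residual identity). *Under Assumption 2.2, let $P$ be any probability distribution with $P\tilde Y^2<\infty$, let $\lambda>0$, and put $\Delta=\lambda_0-\lambda$. Then*
$$g_{P,\lambda}(x_0)-g(x_0)=P\varphi+\Delta\langle u,g\rangle+\big\langle P\eta+\Delta u,\;A_{P,\lambda}^{-1}(P\rho+\Delta g)\big\rangle.\tag{3}$$

For the empirical distributions of interest, the random inverse in (3) sits between two vectors of order $n^{-1/2}$. The deterministic bound (1) is thus all we need to know about it.

### 3.3 Constructing Confidence Intervals from Sample Means

Write $\psi=\hat h_n^*(x_0)$ and fix $\alpha\in(0,1)$. Let $q$ and $q_k$ be the $(1-\alpha/2)$-quantiles of $\mathcal N(0,1)$ and of Student's $t_k$ distribution. We recall the two constructions of [7].

**PNC-enhanced batching.** Fix $m\ge2$ and split $\mathcal D$ by index into $m$ disjoint batches of size $n'=\lfloor n/m\rfloor$. Let $\psi_j$ be the PNC output at $x_0$ from batch $j$, trained with penalty $\lambda_{n'}$ or $\lambda_n$. Set
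$$\psi_B=\frac1m\sum_{j=1}^m\psi_j,\qquad S_B^2=\frac1{m-1}\sum_{j=1}^m(\psi_j-\psi_B)^2.$$

**PNC-enhanced cheap bootstrap.** Fix $R\ge1$ and independently draw $R$ resamples of size $n$, uniformly with replacement from $\mathcal D$. Let $\psi^{*j}$ be the PNC output at $x_0$ from resample $j$. Set
$$S_C^2=\frac1R\sum_{j=1}^R(\psi^{*j}-\psi)^2.$$

By Theorem 3.1, it does not matter whether different runs share an initialization.

**Theorem 3.3** (Asymptotic normality and exact coverage). *Under Assumptions 2.1 and 2.2, the influence function exists and equals $\varphi$, and*
$$\sqrt n\,(\psi-h^*(x_0))\Rightarrow\mathcal N(0,\sigma^2).\tag{4}$$
*If $\sigma>0$, then each of the closed intervals*
$$\psi\pm q\,\frac{\sigma}{\sqrt n},\qquad\psi_B\pm q_{m-1}\frac{S_B}{\sqrt m},\qquad\psi\pm q_RS_C$$
*contains $h^*(x_0)$ with probability tending to $1-\alpha$ as $n\to\infty$.*

The condition $\sigma>0$ is implicit in [7], whose coverage proofs divide by $\sigma$. Appendix A shows that it cannot be omitted.

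## 4 Concluding Remarks

We have derived the guarantees of the PNC predictor from one identity and classical limit theorems for real random variables. The argument uses three features of the setting in [7]: the loss is quadratic, the penalty has a positive limit, and inference concerns one test point. As in [7], the results apply to the linearized network and the regularized target $h^*$. Finite-width error and regularization bias require separate analysis.

## Appendix A Additional Remarks

These remarks are not used in the proofs.

1. **Regarding the condition $\sigma>0$.** If $Y=\bar s(X)$ almost surely, all three intervals reduce to $\{h^*(x_0)\}$ and have coverage $1$. Exact coverage therefore fails without a nondegeneracy condition.

   A sufficient condition, essentially that of [6], is that $\operatorname{Var}(Y\mid X)>0$ almost surely and that $K(x_0,X)$ is not almost surely zero. Indeed, $\sigma^2\ge\mathbb E[u(X)^2\operatorname{Var}(Y\mid X)]$, so $\sigma=0$ would force $u(X)=0$ almost surely. This gives $K_{x_0}=A_{\pi,\lambda_0}u=\lambda_0u$, and hence $K(x_0,X)=0$ almost surely.

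2. **Regarding kernel smoothness.** The experiments in [7] use ReLU networks with one hidden layer. Their kernel is continuous, and its closed form [2] gives $K(x,x')=\|x\|\|x'\|(2-c\,\omega+O(\omega^2))$, where $\omega\ge0$ is the angle between $x$ and $x'$, and $c>0$. On a cube of dimension $d\ge2$, this kernel has a kink along the diagonal. It violates the smoothness assumption of [7], but satisfies the kernel condition in Assumption 2.2.

## Appendix B Proofs

**Proof of Theorem 3.1.** Let $B=A_{\pi_n,\lambda_n}$. With the learning rate absorbed into time, gradient flow on the labels $\ell_i$ reads
$$\dot\theta_t=-\frac2n\sum_{i=1}^n(f_{\theta_t}(x_i)-\ell_i)J(x_i)-2\lambda_n(\theta_t-\theta^b),\qquad\theta_0=\theta^b.$$
The displacement $\theta_t-\theta^b$ stays in the span of the $J(x_i)$, so $d_t=f_{\theta_t}-s_{\theta^b}$ stays in the span of the $K_{x_i}$. Taking the inner product with $J(\cdot)$ gives
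$$\dot d_t=-2(Bd_t-b),\qquad d_0=0,\qquad b=\frac1n\sum_{i=1}^n(\ell_i-s_{\theta^b}(x_i))K_{x_i}.$$
Since $B\ge\lambda_nI$, we have $d_t=(I-e^{-2tB})B^{-1}b\to B^{-1}b$. The trained network is therefore
$$s_{\theta^b}+\frac1n\sum_{i=1}^n(\ell_i-s_{\theta^b}(x_i))\,B^{-1}K_{x_i},\tag{5}$$
where the functions $B^{-1}K_{x_i}$ depend on neither the labels nor $\theta^b$.

Subtracting (5) with $\ell_i=\bar s(x_i)$ from (5) with $\ell_i=y_i$ leaves $g_{\pi_n,\lambda_n}$, by (2). So the PNC output is $\bar s+g_{\pi_n,\lambda_n}$. Averaging (5) over $\theta^b$ with $\ell_i=y_i$ gives the same function. The matrix formula follows from
$$B\sum_ic_iK_{x_i}=\frac1n\sum_i\big((\mathbf K+n\lambda_nI)c\big)_iK_{x_i}=\pi_n[\tilde YK_X].\qquad\square$$

**Proof of Lemma 3.2.** Let $B=A_{P,\lambda}$ and $e=g_{P,\lambda}-g$. By (2) and the definitions of $\rho$ and $\eta$,
$$Be=P\rho+\Delta g,\qquad K_{x_0}-Bu=P\eta+\Delta u.$$
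Since $B$ is self-adjoint,
$$e(x_0)=\langle K_{x_0},e\rangle=\langle u,Be\rangle+\langle K_{x_0}-Bu,\,e\rangle.$$
Substituting the first display into the second gives (3). $\square$

**Proof of Theorem 3.3.** Let $G_0,G_1,\dots$ be independent standard normal variables.

*Step 1: The influence function.* Take $P=(1-\varepsilon)\pi+\varepsilon\delta_z$ and $\lambda=\lambda_0$ in (3). Since $\varphi$, $\rho$ and $\eta$ are centered, the right side is $\varepsilon\varphi(z)$ plus a term of absolute value at most $\varepsilon^2\|\eta(z)\|\|\rho(z)\|/\lambda_0$. Thus $IF=\varphi$ and $\sigma^2=\pi\varphi^2<\infty$.

*Step 2: Reduction to sample means.* The full sample, each batch and each resample have an empirical distribution of the form $P=\sum_{i\le n}w_i\delta_{z_i}$, with weights independent of the data. For $F\in\{\rho,\eta\}$, the vectors $F(z_i)$ are independent and centered. The cross terms therefore vanish, and
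$$\mathbb E\|PF\|^2=\pi\|F\|^2\,\sum_{i=1}^n\mathbb Ew_i^2.$$
The sum equals $1/n$ for the full sample and $1/n'$ for a batch. For a resample it equals $(2-1/n)/n$, since $nw_i$ is $\mathrm{Binomial}(n,1/n)$.

By Markov's inequality, $\|P\rho\|$ and $\|P\eta\|$ are $O_p(n^{-1/2})$ in all three cases. In each case the penalty also satisfies $\Delta=o(n^{-1/2})$, so by (1) the last term of (3) is $O_p(1/n)$. Theorem 3.1 applies to any list of observations, including one with repetitions. Hence the PNC output $\psi(P)$ at $x_0$ satisfies
$$\psi(P)-h^*(x_0)=P\varphi+o_p(n^{-1/2}).\tag{6}$$

*Step 3: The full sample and the batches.* The central limit theorem for the real variables $\varphi(z_i)$, together with (6), proves (4). Since the batches are independent, it also gives
$$\sqrt{n'}\,\big(\psi_j-h^*(x_0)\big)_{j\le m}\Rightarrow\sigma(G_1,\dots,G_m).\tag{7}$$

*Step 4: The resamples.* Let $\pi_n^{*j}$ be the empirical distribution of resample $j$, and put
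$$W_0=\sqrt n\,\pi_n\varphi,\qquad W_j=\sqrt n\,(\pi_n^{*j}\varphi-\pi_n\varphi),\qquad a_k=\varphi(z_k)-\pi_n\varphi.$$
By the strong law of large numbers, $v_n=n^{-1}\sum_{k\le n}a_k^2\to\sigma^2$ almost surely. Convergence of $\pi_n\varphi^2$ also forces $\varphi(z_n)^2/n\to0$, and hence $\max_{k\le n}|a_k|=o(\sqrt n)$ almost surely.

Given $\mathcal D$, the variables $W_1,\dots,W_R$ are independent, each with characteristic function
$$\chi_n(t)=\Big(\frac1n\sum_{k=1}^ne^{\mathrm ita_k/\sqrt n}\Big)^n=\Big(1-\frac{t^2v_n}{2n}+o(1/n)\Big)^n\to e^{-\sigma^2t^2/2}\quad\text{a.s.}$$
Here the linear term vanishes because $\sum_ka_k=0$, and the Taylor remainder is at most $|t|^3v_n\max_k|a_k|/(6n^{3/2})$. By bounded convergence and the central limit theorem for $W_0$,
$$\mathbb E\exp\Big(\mathrm i\sum_{j=0}^Rt_jW_j\Big)=\mathbb E\Big[e^{\mathrm it_0W_0}\prod_{j=1}^R\chi_n(t_j)\Big]\to\prod_{j=0}^Re^{-\sigma^2t_j^2/2}.$$
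Lévy's continuity theorem and (6) now yield
$$\sqrt n\,\big(\psi-h^*(x_0),\ \psi^{*1}-\psi,\ \dots,\ \psi^{*R}-\psi\big)\Rightarrow\sigma(G_0,\dots,G_R).\tag{8}$$

*Step 5: Coverage.* Let $\sigma>0$. The claim for the first interval follows from (4). For the other two, write $\bar G=m^{-1}\sum_{j=1}^mG_j$. The continuous mapping theorem, applied to (7) and (8), gives
$$\frac{\psi_B-h^*(x_0)}{S_B/\sqrt m}\Rightarrow\frac{\sqrt m\,\bar G}{\sqrt{\frac1{m-1}\sum_{j=1}^m(G_j-\bar G)^2}}\sim t_{m-1},\qquad\frac{\psi-h^*(x_0)}{S_C}\Rightarrow\frac{G_0}{\sqrt{\frac1R\sum_{j=1}^RG_j^2}}\sim t_R.$$
The limiting denominators are almost surely positive. So the events $S_B=0$ and $S_C=0$ have vanishing probability, and the ratios may be defined arbitrarily on them. Since the $t$ distributions are continuous and symmetric, both coverage probabilities tend to $1-\alpha$. $\square$
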